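# How to Use Average-Case Heuristics for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for hard learning problems are trusted because they work on the data that people actually have. Known reductions from private to non-private learning hand them something else: a dataset with artificial examples, random weights, or a perturbed objective. Neel, Roth and Wu asked whether it is enough for the solver to succeed on samples from the true data distribution. We show that it is. Our result covers agnostic learning of conjunctions, disjunctions, parities, decision lists and halfspaces over the hypercube, and every other finite class that has an efficient private learner in the realizable case.

Our reduction runs in polynomial time and calls the solver only on unweighted random subsamples. For every distribution, if the solver minimizes the empirical error of a random sample with probability $p$, then the private learner succeeds with probability at least $p-\beta$. Privacy holds on every dataset and for every solver, including one that returns wrong answers adversarially and gives no certificates. The running time is polynomial in $\log(1/\delta)$.

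The proof rests on the fact that sampling noise already perturbs the objective enough for privacy. To benefit from this, the solver must optimize to below the level of that noise. On $k$ examples we tolerate $\sqrt k/\mathrm{poly}$ more mistakes than the optimum. If one-way functions exist, no reduction for properly learning $d$-dimensional parities tolerates $2\sqrt{kd}$.

## 1 Introduction

Every finite class of classifiers can be learned under differential privacy from a number of examples logarithmic in its size [KLNRS11]. The generic learner takes exponential time. For classes as simple as conjunctions and halfspaces, minimizing the number of mistakes is NP-hard even without privacy. Practitioners get around this with heuristics, such as integer programming solvers, that are fast on typical data.

Neel, Roth and Wu [NRW19] showed how private learning can borrow these heuristics. Their algorithm appends a fixed *separator set* of artificial examples to the data, gives them random positive and negative weights, and asks the solver for the exact optimum. But our confidence in a solver comes from its record on real data, and that record says nothing about the modified problem. The usual model of oracle efficiency even lets a reduction encode arbitrary SAT instances in the solver's input. For this reason, [NRW19] end by asking for a stronger kind of theorem. It would assume only that the solver usually succeeds on problems drawn from the data distribution, and conclude that the private algorithm succeeds on that distribution almost as often.

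We prove such a theorem. Our reduction meets two demands at once.

1. **Accuracy needs only average-case success.** The guarantee depends on one number: the probability that the heuristic solves an i.i.d. sample from the distribution at hand.
2. **Privacy needs nothing from the heuristic.** It holds on worst-case data, even if the heuristic tries to leak records through its answers or through its failures.

The obvious approach is to run the heuristic on disjoint samples and look for agreement, and it fails. In agnostic learning, exponentially many very different hypotheses can be tied for the best error. Independent samples then give unrelated answers, and any of those answers might encode a record.

### 1.1 Overview of Our Results

#### 1.1.1 Definitions

A *heuristic* for a class $\mathcal H$ is an arbitrary map from $k$ labelled examples to a hypothesis in $\mathcal H$. It *succeeds with slack $\Delta$* on a sample if its answer makes at most $\Delta$ more mistakes there than the best hypothesis does. We have no way to check whether it has succeeded. The case $\Delta=0$ is exact empirical risk minimization.

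A *private realizable learner* is differentially private on all inputs, but need only be accurate when some hypothesis labels the data perfectly. For the classes named above, polynomial-time learners of this kind have long been known. The computational difficulty, and the need for a heuristic, arise in the agnostic case.

#### 1.1.2 Learning from Natural Instances

Our main result is the following.

> **Theorem 3 (informal).** Let $\mathcal H$ have a polynomial-time private realizable learner. There is an algorithm, running in time polynomial in the dimension, $\log|\mathcal H|$, $1/\alpha$, $1/\beta$, $1/\varepsilon$ and $\log(1/\delta)$, that is $(\varepsilon,\delta)$-differentially private with every heuristic. If the heuristic succeeds with probability $p$ on samples from a distribution $D$, then the algorithm has excess error at most $\alpha$ on $D$ with probability at least $p-\beta$.

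Any inverse-polynomial $p$ can be boosted by repetition. So for these classes, on any family of distributions where empirical risk minimization is tractable on average, private agnostic learning is tractable too. The assumption on $\mathcal H$ is necessary whenever a consistent hypothesis can be found efficiently (Corollary 2).

The proof has two parts. The first is an inequality about empirical risk minimization (Lemma 3). Take any set $C$ of hypotheses. The probability that *some* near-minimizer lies in $C$ is at most $e$ times the probability that *all* near-minimizers lie close to $C$, up to a negligible additive term. This already gives a simple algorithm when the solver is trusted (Theorem 2): minimize error on a subsample, relabel the data with the answer, and run the realizable learner.

The second part removes the trust. We try to replace every example in the sample, one at a time, while keeping the heuristic's answer nearly fixed. If this can be done repeatedly, the answer is safe to use whether or not it is correct. Lemma 3 shows that it can be done when the answer is correct.

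The sample size in Theorem 3 is a polynomial of high degree, so it is a feasibility result. The algorithm of Theorem 2 is much cheaper.

#### 1.1.3 A Barrier Result

Without privacy, slack $\alpha k$ is enough to learn. Our reduction asks for slack below $\sqrt k$, the scale of the sampling noise. Theorem 4 shows that this exponent cannot be improved for proper learning. If one-way functions exist, there are distributions on which an efficient heuristic finds a parity with exactly optimal population error, and hence slack $2\sqrt{kd}$, while no efficient private algorithm finds a good parity.

### 1.2 Additional Related Work

The closest work is [NRW19]. It also shows how to make privacy independent of the solver, but for that it needs a solver that never returns a wrong answer, and it multiplies the running time by about $1/\delta$. Later oracle-efficient private algorithms [NRVW20, VTBSW20, BBDSW24, BS25] likewise need the solver to handle perturbed or regularized objectives. Racca, Sanyal and Singhal [RSS26] give efficient private agnostic learners for halfspaces under Gaussian and log-concave marginals by privatizing specific algorithms.

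Several methods do call a black box only on real data. Subsample-and-aggregate [NRS07] and the wrappers of [LRSS25, SS25] estimate a statistic whose values on subsamples are concentrated. The learners of [DF18, BTT18] release predictions, and need public data to release a classifier. We assume neither concentration nor public data.

Relabelling the data and calling a realizable learner is due to Beimel, Nissim and Stemmer [BNS15], with refinements in [ABMS20, LWY25]. Those reductions choose the relabelling with the exponential mechanism, over exponentially many candidates.

Caponnetto and Rakhlin [CR06] proved that the near-minimizers with slack $o(\sqrt k)$ have diameter tending to zero in probability. Related bounds for Gaussian perturbations appear in [BBDSW24, BS25]. Privacy needs a multiplicative comparison that remains meaningful for rare events, and Lemma 3 provides one for sampling noise. Its proof adapts the idea in [NRW19] of shifting the noise in favor of the winning hypothesis.

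We also use the exponential-shift partitions of [MPX13, MPVX15] and a standard recurrence argument in the style of Kac [Kac47]. Testing before releasing goes back to Dwork and Lei [DL09]. Our barrier uses the signature technique of [DNRRV09, UV11].

## 2 Preliminaries

### 2.1 Differential Privacy Tools

Two datasets are *neighbors* if they differ in one entry. An algorithm $A$ is $(\varepsilon,\delta)$-*differentially private* if, for all neighbors $S,S'$ and all events $\Omega$,
$$\Pr[A(S)\in\Omega]\le e^\varepsilon\Pr[A(S')\in\Omega]+\delta .$$
Iterating this gives *group privacy*. If $\varepsilon=1$ and $S,S'$ differ in $b$ entries, then $\Pr[A(S)\in\Omega]\le e^b(\Pr[A(S')\in\Omega]+\delta)$.

**Theorem 1 (Subsampling [BBG18]).** *Let $A$ be $(\varepsilon_0,\delta_0)$-differentially private on datasets of size $m$. Run $A$ on $m$ entries chosen uniformly without replacement from a dataset of size $n$. The result is $\big(\ln(1+\frac mn(e^{\varepsilon_0}-1)),\ \frac mn\delta_0\big)$-differentially private.*

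### 2.2 Learning and Near-Minimizers

Let $\mathcal H$ be a finite class of efficiently evaluable functions $\mathcal X\to\{0,1\}$, with $|\mathcal H|\ge2$. Let $\mathcal Z=\mathcal X\times\{0,1\}$. Throughout, fix $\alpha,\beta,\delta\in(0,1/2]$, $\varepsilon\in(0,1]$ and $\Delta\ge0$, and put
$$\Lambda=\Big\lceil\ln\frac{48|\mathcal H|^3}{\beta\delta}\Big\rceil,\qquad \zeta=6|\mathcal H|^2e^{-\Lambda}\le\frac{\beta\delta}{8|\mathcal H|}.$$

For $z\in\mathcal Z$, let $\ell_h(z)\in\{0,1\}$ indicate that $h$ misclassifies $z$. For a distribution $D$ on $\mathcal Z$, define
$$\mathrm{err}_D(h)=\mathbb E\,\ell_h(z),\qquad \mathrm{opt}_D=\min_{h\in\mathcal H}\mathrm{err}_D(h),\qquad \mathrm{dist}_D(h,h')=\Pr[\ell_h(z)\ne\ell_{h'}(z)].$$
The last quantity is the probability that $h$ and $h'$ disagree, and it satisfies the triangle inequality. A dataset in the subscript stands for the uniform distribution on its entries.

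For $T\in\mathcal Z^k$, let $\ell_h(T)$ be the number of mistakes of $h$ on $T$. The set of *near-minimizers* with slack $\Gamma$ is
$$M_\Gamma(T)=\Big\{h\in\mathcal H:\ \ell_h(T)\le\min_{h'\in\mathcal H}\ell_{h'}(T)+\Gamma\Big\}.$$

**Lemma 1.** *Let $k\ge32\Lambda/\gamma^2$, $\Gamma\le\gamma k/4$ and $T\sim D^k$. Except with probability $|\mathcal H|e^{-\Lambda}$, every $h\in M_\Gamma(T)$ has $\mathrm{err}_D(h)\le\mathrm{opt}_D+\gamma/2$.*

*Proof.* Let $h^*$ be optimal, and let $h$ violate the bound. Then $\ell_h(T)-\ell_{h^*}(T)$ is a sum of $k$ independent terms in $[-1,1]$, and its mean exceeds $\gamma k/2$. By Hoeffding's inequality, it is at most $\gamma k/4$ with probability at most $e^{-\gamma^2k/32}$. Take a union bound over $h$. ∎

### 2.3 Heuristics and Realizable Learners

**Definition 1.** A *heuristic* is any function $\mathcal O:\mathcal Z^k\to\mathcal H$. Its *success probability* on $D$ is
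$$p(\mathcal O,D)=\Pr_{T\sim D^k}[\mathcal O(T)\in M_\Delta(T)].$$

A call that times out or returns an invalid answer is read as returning a default hypothesis. Calls share no memory. If the heuristic is randomized, we draw its coins once and reuse them on every call. Our guarantees then follow by averaging over the coins.

**Definition 2.** A *private realizable learner* with $s\ge2$ samples is a $(1,\delta)$-differentially private algorithm $\mathcal R$ on $\mathcal Z^s$ with the following property. For every distribution on $\mathcal X$ and every $h\in\mathcal H$, given $s$ independent points labelled by $h$, with probability at least $1-\beta/2$ it returns a classifier that disagrees with $h$ on at most an $\alpha/2$ fraction of the distribution.

The classifier need not belong to $\mathcal H$. Our algorithms output what $\mathcal R$ outputs, so they are proper whenever $\mathcal R$ is.

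Write $S^h$ for the dataset $S$ with its labels replaced by the predictions of $h$. The procedure $\mathrm{Relabel}(S,h)$ draws $s$ entries of $S^h$ with replacement and runs $\mathcal R$ on them. When an event $\Omega$ is fixed, we write
$$g_S(h)=\Pr[\mathrm{Relabel}(S,h)\in\Omega].$$
The next lemma says that relabelling hides small changes in $h$.

**Lemma 2.** *Let $S,S'$ have size $m$. If $S^h$ and $S'^{h'}$ differ in at most $m/s$ entries, then $g_S(h)\le24\,(g_{S'}(h')+\delta)$.*

*Proof.* Let $g_0$ be the probability of $\Omega$ when all $s$ indices are drawn from those where the two datasets agree. Then $g_{S'}(h')\ge(1-1/s)^sg_0\ge g_0/4$.

In a run of $\mathrm{Relabel}(S,h)$, let $b$ be the number of draws that land where the datasets differ. Redraw these from the agreeing indices and apply group privacy. This gives $g_S(h)\le\mathbb E[e^b](g_0+\delta)$. Finally, $\mathbb E[e^b]\le(1+(e-1)/s)^s<6$. ∎

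## 3 Sampling Noise as a Perturbation

In this section $D$ is arbitrary, $T\sim D^k$, and distances are measured by $\mathrm{dist}_D$. For $C\subseteq\mathcal H$, let $C^\rho$ be the set of hypotheses within distance $\rho$ of some member of $C$.

**Lemma 3.** *Let $\rho\in(0,1]$, $\Gamma\ge0$ and $k\ge2^{14}\Lambda(\Gamma+\Lambda)^2/\rho^2$. For every $C\subseteq\mathcal H$,*
$$\Pr[M_\Gamma(T)\cap C\ne\emptyset]\ \le\ e\cdot\Pr[M_\Gamma(T)\subseteq C^\rho]+\zeta .$$

The idea is to take a near-minimizer $h$ and swap a few examples that it gets wrong for examples that it gets right. We swap enough of them to eliminate every distant competitor, but too few to stand out against the sampling noise.

*Proof.* Let $\mathcal H_0=\{h:\mathrm{err}_D(h)\le\mathrm{opt}_D+\rho/2\}$, and let $B$ be the event $M_\Gamma(T)\not\subseteq\mathcal H_0$. Lemma 1 gives $\Pr[B]\le|\mathcal H|e^{-\Lambda}$.

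Fix an ordering of $\mathcal H$. For $h\in C\cap\mathcal H_0$, define two sets of samples.

- $A_h$ consists of the $T$ such that $h\in M_\Gamma(T)$, and $h$ is first among the members of $C$ with the fewest mistakes on $T$.
- $F_h$ consists of the $T\in A_h$ such that every member of $M_\Gamma(T)\cap\mathcal H_0$ is within distance $\rho$ of $h$.

The sets $A_h$ are disjoint, so the sets $F_h$ are too. Therefore
$$\Pr[M_\Gamma(T)\cap C\neq\emptyset]\le\sum_h\Pr[A_h]+\Pr[B],\qquad \sum_h\Pr[F_h]\le\Pr[M_\Gamma(T)\subseteq C^\rho]+\Pr[B].\tag{1}$$
It remains to compare $\Pr[A_h]$ with $\Pr[F_h]$.

*The swap.* Fix $h$, and put $\theta=\mathrm{err}_D(h)$ and $\eta=1/(2\sqrt{k\Lambda})$. Obtain $T'$ from $T$ by treating each entry $z$ independently. With probability $\eta$, draw $z'\sim D$, and replace $z$ by $z'$ if $\ell_h(z)=1$ and $\ell_h(z')=0$.

A replacement lowers $\ell_h$ by one and lowers any other $\ell_{h'}$ by at most one. So no difference $\ell_{h'}-\ell_h$ decreases. The set $A_h$ is defined by lower bounds on these differences. Hence $T\in A_h$ implies $T'\in A_h$.

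*The swap eliminates distant competitors.* Let $h'\in\mathcal H_0$ have distance more than $\rho$ from $h$. Put
$$a=\Pr[\ell_h(z)=1,\ \ell_{h'}(z)=0],\qquad b=\Pr[\ell_h(z)=0,\ \ell_{h'}(z)=1].$$
Then $a+b>\rho$ and $|a-b|\le\rho/2$, so $a,b\ge\rho/4$.

A replacement strictly increases $\ell_{h'}-\ell_h$ if $\ell_{h'}(z)=0$ or $\ell_{h'}(z')=1$. At each position, independently, this happens with probability at least $\eta\max\{a(1-\theta),\theta b\}\ge\eta\rho/8$. The expected number of such positions is at least
$$k\eta\rho/8=\rho\sqrt k/(16\sqrt\Lambda)\ge8(\Gamma+\Lambda).$$
By a Chernoff bound, there are more than $2\Gamma$ of them except with probability $e^{-\Lambda}$. If there are, and $T\in A_h$, then $\ell_{h'}(T')-\ell_h(T')>\Gamma$, so $h'\notin M_\Gamma(T')$. A union bound over $h'$ gives
$$\Pr[T\in A_h]\le\Pr[T'\in F_h]+|\mathcal H|e^{-\Lambda}.\tag{2}$$

*The swap is hard to notice.* The entries of $T'$ are independent, each with density $1+\eta(\theta-\ell_h(z))$ relative to $D$. So the density of $T'$ relative to $D^k$ is at most $\exp(\eta(k\theta-\ell_h(T')))$.

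We have $\mathbb E\,\ell_h(T')=k\theta-k\eta\theta(1-\theta)\ge k\theta-k\eta/4$. By Hoeffding's inequality, except with probability $e^{-2\Lambda}$,
$$\eta(k\theta-\ell_h(T'))\le k\eta^2/4+\eta\sqrt{k\Lambda}\le1.$$
It follows that
$$\Pr[T'\in F_h]\le e\Pr[T\in F_h]+e^{-2\Lambda}.\tag{3}$$

Combine (2) and (3), sum over $h$, and apply (1). The additive terms total at most $(1+e)|\mathcal H|e^{-\Lambda}+2|\mathcal H|^2e^{-\Lambda}\le\zeta$. ∎

One consequence is that the near-minimizers form only a constant number of small clusters in expectation.

**Lemma 4.** *Under the assumptions of Lemma 3, there is a partition of $\mathcal H$ into cells of diameter at most $4\rho\Lambda$ such that the expected number of cells meeting $M_\Gamma(T)$ is at most $16$. The partition depends on $D$ but not on $T$.*

*Proof.* Let $\hat h$ be the first exact minimizer on $T$. For any partition, summing Lemma 3 over the cells gives
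$$\mathbb E\,\#\{C:C\cap M_\Gamma(T)\neq\emptyset\}\le e\cdot\mathbb E\,\#\{C:\hat h\in C^\rho\}+1.\tag{4}$$

We choose the partition at random, following [MPX13, MPVX15]. Give each $c\in\mathcal H$ an independent exponential variable $E_c$ of mean one. Assign each $h$ to the center $c$ with the largest score $E_c-\mathrm{dist}(c,h)/(2\rho)$.

Fix $h$. If the cell of $c$ has a member within distance $\rho$ of $h$, then the score of $c$ at $h$ is within $1$ of the largest score at $h$. For every real $r$ we have $\Pr[E_c\ge r-1]\le e\Pr[E_c\ge r]$. Conditioning on the other variables, this event therefore has probability at most $e$ times the probability that $h$ is assigned to $c$. Summing over $c$, the expected number of cells $C$ with $h\in C^\rho$ is at most $e$.

If $h$ is assigned to $c$, then $\mathrm{dist}(c,h)\le2\rho E_c$, since the center $h$ has a nonnegative score at $h$. With probability at least $1/2$, every $E_c$ is at most $\ln(2|\mathcal H|)\le\Lambda$, and then all diameters are at most $4\rho\Lambda$. So some partition satisfies the diameter bound and has $\mathbb E\,\#\{C:\hat h\in C^\rho\}\le2e$. For this partition, (4) is at most $2e^2+1<16$. ∎

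The partition is used only in the analysis.

## 4 Learning from Natural Instances

### 4.1 A (Non-Robustly) Private Algorithm with One Call

We first assume that the heuristic succeeds on every input. In that case privacy requires no change to the problem that it solves.

> **Minimize-and-Relabel**
>
> **Given:** a heuristic $\mathcal O$ and a private realizable learner with $s$ samples.
> **Input:** a dataset $S$ of size $n$.
>
> 1. Draw a sample $T$ of $k$ entries of $S$ with replacement.
> 2. Output $\mathrm{Relabel}(S,\mathcal O(T))$.

**Theorem 2.** *Let $k\ge\max\{2^{18}s^2\Lambda(\Delta+\Lambda)^2,\ 32\Lambda/\alpha^2\}$ and $n\ge1000k/\varepsilon$. Suppose that $\mathcal O(T)\in M_\Delta(T)$ for every $T$. Then on every $S$, with probability at least $1-\beta$, the output $f$ has $\mathrm{err}_S(f)\le\mathrm{opt}_S+\alpha$. The algorithm is $(\varepsilon,\delta)$-differentially private.*

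*Proof.* Since $\Delta\le\sqrt k\le\alpha k/4$, accuracy follows from Lemma 1 and Definition 2, applied to the uniform distribution on $S$.

For privacy, fix $\Omega$, and let $S,S'$ differ at index $x$. Let $S_0$ consist of their $n-1$ common entries, and write $g=g_{S_0}$. The algorithm draws $k+s\le2k$ indices. Let $P_0$ be the probability of $\Omega$ given that none of them is $x$. This is the same for both datasets.

Condition on the set of draws that equal $x$, and suppose there are $b$ of them, with $1\le b\le\Lambda$. We can generate the run by drawing all $k+s$ entries from $S_0$ and then overwriting those $b$ positions. Let $T_0$ be the first $k$ entries before overwriting, and let $h_0=\mathcal O(T_0)$. Then $\mathbb E\,g(h_0)=P_0$. Let $h$ be the heuristic's answer after overwriting. Each overwritten entry changes a difference of losses by at most $2$, so both $h$ and $h_0$ lie in $M_{\Delta+2\Lambda}(T_0)$.

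Apply Lemma 3 to the uniform distribution on $S_0$, with $\Gamma=\Delta+2\Lambda$, $\rho=1/s$ and $C=\{h':g(h')>r\}$. Together with Lemma 2, it gives
$$\Pr[g(h)>r]\le e\Pr[h_0\in C^\rho]+\zeta\le e\Pr[24(g(h_0)+\delta)>r]+\delta .$$
Integrating over $r\in[0,1]$ yields $\mathbb E\,g(h)\le24e(P_0+\delta)+\delta$. Group privacy accounts for the overwritten entries that go to $\mathcal R$. So the conditional probability of $\Omega$ is at most
$$e^b(\mathbb E\,g(h)+\delta)\le200^b(P_0+\delta).$$

Now $\kappa:=\mathbb E[200^b]\le(1+199/n)^{2k}\le e^{0.4\varepsilon}<3/2$. Also $\Pr[b>\Lambda]\le(2k/n)^\Lambda\le\delta/2$. Thus the probability of $\Omega$ on $S$ is at most
$$\kappa P_0+(\kappa-1)\delta+\Pr[b>\Lambda]+\Pr[b\ge1]\,\delta .$$
Since $\kappa-1\le e^{0.4}-1<0.495$ and $\Pr[b\ge1]\le0.002$, this is at most $e^{0.4\varepsilon}P_0+\delta$. On $S'$, the probability of $\Omega$ is at least $(1-2k/n)P_0\ge e^{-0.6\varepsilon}P_0$. ∎

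### 4.2 A Robustly Private Algorithm

Theorem 2 gives no useful privacy guarantee for a heuristic that fails with noticeable probability, since a wrong answer can spell out a record. We now allow arbitrary heuristics.

For a dataset $S$ of size $m$ and a tuple of indices $I\in[m]^k$, let $S_I$ be the corresponding sample and let $h_I=\mathcal O(S_I)$. We use the parameters
$$J=\lceil\log_2(1/\delta)\rceil,\quad \xi=\frac{\beta}{16J},\quad t=8s\Lambda,\quad L=\Big\lceil\frac{120k^3}{\xi^2}\Big\rceil,\quad N=\Big\lceil\frac J\xi\Big\rceil,\quad m=2kNL.$$

> **Move**$(I)$
>
> 1. Draw $t$ independent uniform indices from $[m]$. Label the corresponding points by $h_I$, and flip each label independently with probability $1/4$. Call these indices and labels the *anchor* $Y$.
> 2. For any tuple $I'$, let $w(I')=3^{-q}$, where $q$ is the number of anchor labels that $h_{I'}$ contradicts.
> 3. Starting from $I$, take $L$ *steps*. A step picks a uniform position in $[k]$ and proposes to put a uniform index from $[m]$ there. It accepts with probability $\min\{1,w(\text{proposed})/w(\text{current})\}$.
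> 4. If the final tuple shares no index with $I$, return it, and call the move a *jump*. Otherwise return $I$.

> **Replace-and-Release**
>
> **Given:** a heuristic $\mathcal O$ and a private realizable learner with $s$ samples.
> **Input:** a dataset of size $n\ge10^5Nm/\varepsilon$.
> **Output:** a classifier, or $\bot$.
>
> 1. Keep $m$ entries, chosen uniformly without replacement. Call them $S$.
> 2. With probability $1/N$, output $\bot$ and halt.
> 3. Draw $I$ uniformly from $[m]^k$.
> 4. Run $J$ independent *trials*. A trial starts from $I$ and applies Move $N$ times in succession. It then draws $j$ uniformly from $[J]$, and *passes* if at least $j$ of the moves were jumps.
> 5. If every trial passes, output $\mathrm{Relabel}(S,h_I)$. Otherwise output $\bot$.

#### 4.2.1 Intuition and Proof Outline

A jump shows that nearly the same hypothesis can be obtained from entirely different records. The anchor keeps the hypothesis from drifting during a move. The acceptance rule is the Metropolis rule, and it keeps the tuple uniformly distributed, so the heuristic sees only natural instances.

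A single jump would not be enough for privacy. A record could affect whether the test passes, even when it does not affect the hypothesis. This is why we ask for a random number of jumps. The probability of passing a trial then drops by at most $1/J$ on average across one jump, so a tuple that passes can be traded for a disjoint tuple that passes about as often.

For accuracy, we must show that no position is stuck. Vary one position of $I$ while holding the others fixed. By Lemma 4, the correct answers obtained in this way fall into few cells. A correct answer therefore usually shares its cell with many alternatives, and the walk can step to one of them. This argument makes no use of the incorrect answers, which is why the heuristic may fail often.

#### 4.2.2 The Main Theorem

**Theorem 3.** *Suppose $\mathcal H$ has a private realizable learner $\mathcal R$ with $s$ samples. Let*
$$k\ge\max\{2^{26}s^2\Lambda^5(\Delta+\Lambda)^2,\ 32\Lambda/\alpha^2\},\qquad n=\lceil10^5Nm/\varepsilon\rceil=O\Big(\frac{k^4\log^6(1/\delta)}{\varepsilon\beta^4}\Big).$$
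*For every heuristic $\mathcal O:\mathcal Z^k\to\mathcal H$, Replace-and-Release has the following properties.*

1. *It is $(\varepsilon,\delta)$-differentially private.*
2. *For every distribution $D$, on input drawn from $D^n$, it outputs a classifier $f$ with $\mathrm{err}_D(f)\le\mathrm{opt}_D+\alpha$ with probability at least $p(\mathcal O,D)-\beta$.*
3. *It calls $\mathcal O$ at most $n$ times, calls $\mathcal R$ at most once, and otherwise runs in polynomial time. On input drawn from $D^n$, the argument of each call to $\mathcal O$ is within total variation distance $k^2/m$ of $D^k$.*

We will use the inequalities $J,s,t\le k$ and $2k\le L$ without comment. We begin with two properties of a move.

**Lemma 5.** *Fix any $S$ and $\mathcal O$. Let $I$ be uniform and let $I'=\mathrm{Move}(I)$. Then $I'$ is uniform, as is every tuple proposed during the move. Moreover, $\Pr[\mathrm{dist}_S(h_I,h_{I'})>1/s]\le\delta$.*

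*Proof.* Given $I$, the probability of an anchor $Y$ is $m^{-t}(3/4)^tw(I)$. So the conditional law of $I$ given $Y$ is proportional to $w$. Proposals are symmetric, so each step is reversible with respect to this law. Hence the current tuple is uniform at all times, and so is each proposal.

Let $I^*$ be the final tuple. By reversibility, $(I,Y,I^*)$ has the same law as $(I^*,Y,I)$. Sharing no index is a symmetric condition, so $I'$ is uniform.

Call $(I,Y)$ *misleading* if some $h$ with $\mathrm{dist}_S(h,h_I)>1/s$ contradicts no more anchor labels than $h_I$ does. Fix $I$ and such an $h$, at distance $r$. Subtract the number of contradictions of $h_I$ from that of $h$. Each anchor point contributes an independent term $V$, which equals $1$ with probability $3r/4$, equals $-1$ with probability $r/4$, and is $0$ otherwise. Thus
$$\mathbb E\,3^{-V/2}=1-r(1-\sqrt3/2)\le e^{-r/8}.$$
By Markov's inequality and a union bound, $(I,Y)$ is misleading with probability at most $|\mathcal H|e^{-t/(8s)}=|\mathcal H|e^{-\Lambda}\le\delta/2$. The same holds for $(I^*,Y)$. If $h_I$ and $h_{I^*}$ are more than $1/s$ apart, then one of these two pairs is misleading. ∎

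This proves part 3 of the theorem. There are at most $1+JNL$ calls, and a uniform tuple has distinct indices except with probability $k^2/m$.

**Proof of privacy.** We first analyze lines 2–5, on neighbors $S,S'$ of size $m$ that differ at index $x$. Fix an event $\Omega$ that does not contain $\bot$. The probability that one trial from $I$ passes is
$$v_S(I)=\tfrac1J\,\mathbb E\min\{J,\ \text{number of jumps in }N\text{ moves from }I\}.$$
Write $x\in I$ if $x$ occurs in $I$. For uniform $I$, define
$$A_S=\mathbb E\big[\mathbf 1_{x\in I}\,v_S(I)^Jg_S(h_I)\big],\qquad B_S=\mathbb E\big[\mathbf 1_{x\notin I}\,v_S(I)^Jg_S(h_I)\big].$$
The output lies in $\Omega$ with probability $(1-1/N)(A_S+B_S)$.

For $v,v'\in[0,1]$ we have the implication
$$v\le v'+1/J\quad\Longrightarrow\quad v^J\le e^2\big((v')^J+\delta\big).\tag{5}$$
It holds because $v\le(1+2/J)\max\{v',1/2\}$ and $2^{-J}\le\delta$.

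*Tuples that avoid $x$.* Suppose $x\notin I$, so that $h_I$ is the same on both datasets. Run a trial on $S$ and on $S'$ with the same coins. The two runs coincide unless $x$ is drawn for an anchor or a proposal. This has probability at most $N(t+L)/m\le1/J$. Hence $v_S(I)\le v_{S'}(I)+1/J$.

Lemma 2 gives $g_S(h_I)\le24(g_{S'}(h_I)+\delta)$. Combining this with (5),
$$v_S(I)^Jg_S(h_I)\le25e^2\big(v_{S'}(I)^Jg_{S'}(h_I)+\delta\big).$$
Therefore
$$B_S\le200(B_{S'}+\delta).\tag{6}$$

*Tuples that contain $x$.* This part involves only $S$, so we drop the subscripts on $v$ and $g$. Fix $I$, let $I'=\mathrm{Move}(I)$, and let $\sigma$ be the probability that this move is a jump. We claim that
$$v(I)^J\le2e^2N\,\mathbb E\big[\mathbf 1_{\rm jump}\,v(I')^J\ \big|\ I\big]+e^2\delta.\tag{7}$$

A trial needs at least one jump to pass, so $v(I)\le N\sigma$. If $\sigma<1/(2N)$, then $v(I)^J\le2^{-J}\le\delta$, and (7) holds.

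Otherwise, keep applying Move indefinitely. The tuple remains $I$ until the first jump, and that jump lands at a tuple distributed as $I'$ conditioned on a jump. The number of jumps in the first $N$ moves is at most one plus the number in the $N$ moves that follow the first jump. So
$$v(I)\le1/J+\mathbb E[v(I')\mid I,\text{jump}].$$
Now (5), Jensen's inequality and the bound $1/\sigma\le2N$ give (7).

By Lemma 2,
$$g(h_I)\le24(g(h_{I'})+\delta)+\mathbf 1[\mathrm{dist}_S(h_I,h_{I'})>1/s].$$
Multiply (7) by $\mathbf 1_{x\in I}\,g(h_I)$, substitute this bound inside the expectation, and average over $I$. If $x\in I$ and the move is a jump, then $x\notin I'$. By Lemma 5, $I'$ is uniform and the last indicator has mean at most $\delta$. We obtain
$$A_S\le2e^2N(24B_S+25\delta)+e^2\delta\le380N(B_S+\delta).\tag{8}$$

*Conclusion.* Put $K=10^5N$. Inequalities (6) and (8) give $A_S+B_S\le K(B_{S'}+\delta)$. By line 2, the output $\bot$ has probability at least $1/N$ on every dataset, so its probability changes by a factor of at most $N$. Thus lines 2–5 are $(\ln K,K\delta)$-differentially private. Since $m/n\le\varepsilon/K$, Theorem 1 shows that the whole algorithm is $(\varepsilon,\delta)$-differentially private. ∎

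We turn to accuracy. We need the fact that, in a stationary process, an event that happens once tends to happen again.

**Lemma 6.** *Let $E_1,E_2,\dots$ be a stationary sequence of events. The probability that $E_1$ occurs and at most $j$ of $E_1,\dots,E_R$ occur is at most $j/R$.*

*Proof.* Let $F_r$ be the event that $E_r$ occurs and at most $j$ of $E_r,\dots,E_{r+R-1}$ occur. These events all have the same probability. At most $j$ of $F_1,\dots,F_R$ occur, because the window of the first one that occurs contains the indices of all the others. ∎

The next lemma says that a correct answer almost always allows a jump. It holds for every dataset.

**Lemma 7.** *Fix any $S$ and $\mathcal O$, and let $G=\{I:h_I\in M_\Delta(S_I)\}$. For uniform $I$,*
$$\Pr[I\in G\text{ and }\mathrm{Move}(I)\text{ is not a jump}]\le2\xi .$$

*Proof.* Fix a position $i$. Say that a step *refreshes* $i$ if it picks position $i$ and accepts. Given the starting tuple and the anchor, let $a=a(I,Y)>0$ be the probability that one step refreshes $i$. Let $\nu=\nu(I,Y)$ be the probability that none of $L$ steps does. We will prove
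$$\mathbb E[a\nu]\le1/L\qquad\text{and}\qquad\mathbb E[\mathbf 1_{I\in G}/a]\le120k.\tag{9}$$

*First inequality.* Continue the steps indefinitely with the anchor fixed. This process is stationary, as in Lemma 5. For tuples $I_1,I_2$ that agree outside position $i$, a refresh from $I_1$ to $I_2$ has probability $\frac1{km}\min\{1,w(I_2)/w(I_1)\}$. Its product with $w(I_1)$ is symmetric in $I_1$ and $I_2$. So $\mathbb E[a\nu]$ equals the probability that the first step refreshes $i$ and the next $L$ steps do not. By Lemma 6, this is at most $1/(L+1)$.

*Second inequality.* Apply Lemma 4 to the uniform distribution on $S$, with $\Gamma=\Delta+2$ and $\rho=1/(32s\Lambda^2)$. Our lower bound on $k$ permits this. The cells have diameter at most $4\rho\Lambda=1/t$.

Fix the entries of $I$ outside position $i$, and let $I[u]$ be the tuple with index $u$ in position $i$. For each cell $C$, put
$$U_C=\{u\in[m]:\ I[u]\in G,\ h_{I[u]}\in C\}.$$
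Let $q(u,u')$ be the number of anchor points on which $h_{I[u]}$ and $h_{I[u']}$ disagree. Whatever the anchor labels are, a proposal from $I[u]$ to $I[u']$ is accepted with probability at least $3^{-q(u,u')}$. For $u\in U_C$, count only the proposals in $U_C$ and apply Jensen's inequality:
$$\frac1{a(I[u],Y)}\le\frac{km}{|U_C|}\cdot\frac1{|U_C|}\sum_{u'\in U_C}3^{q(u,u')}.$$

The anchor indices are uniform and independent of $I$. So for $u,u'\in U_C$, we have $\mathbb E\,3^{q(u,u')}\le(1+2/t)^t\le e^2$. Averaging over $u$, the conditional expectation of $\mathbf 1_{I\in G}/a$ is at most $e^2k$ times the number of cells with $U_C\ne\emptyset$.

Changing one example changes each difference of losses by at most $2$. So every such cell meets $M_{\Delta+2}(S_I)$, whichever index is in position $i$. By Lemma 4, the expected number of these cells is at most $16$. Since $16e^2<120$, this proves (9).

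By Cauchy–Schwarz and $\nu\le1$,
$$\mathbb E[\mathbf 1_{I\in G}\,\nu]\le\sqrt{\mathbb E[\mathbf 1_{I\in G}/a]\cdot\mathbb E[a\nu]}\le\sqrt{120k/L}\le\xi/k.$$
Summing over positions, the probability that $I\in G$ and some position is never refreshed is at most $\xi$. The probability that some proposed index occurs in $I$ is at most $kL/m\le\xi$. If every position is refreshed and no proposed index occurs in $I$, then the move is a jump. ∎

**Proof of accuracy.** Imagine that the algorithm always draws $I$, runs the trials and computes $f=\mathrm{Relabel}(S,h_I)$, even when it ends up outputting $\bot$.

Fix $S$. By Lemma 5, the moves of a trial form a stationary process. A trial with at least $J$ jumps always passes. By Lemmas 7 and 6, the probability that $I\in G$ and a given trial fails is at most $2\xi+J/N\le3\xi$. Including line 2,
$$\Pr[I\in G\text{ and the output is }\bot]\le3J\xi+1/N\le\beta/4.\tag{10}$$

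Now let the input be drawn from $D^n$, so that $S\sim D^m$. The $k+s$ indices used for $I$ and for Relabel are distinct except with probability $(k+s)^2/m\le\beta/16$. When they are distinct, they select $k+s$ independent examples from $D$.

In that case $I\in G$ with probability $p(\mathcal O,D)$. By Lemma 1, the probability that $I\in G$ but $\mathrm{err}_D(h_I)>\mathrm{opt}_D+\alpha/2$ is at most $\beta/8$. By Definition 2, $f$ is within distance $\alpha/2$ of $h_I$ under $D$, except with probability $\beta/2$. Together with (10), the algorithm outputs a classifier of error at most $\mathrm{opt}_D+\alpha$ with probability at least
$$p(\mathcal O,D)-\tfrac\beta{16}-\tfrac\beta8-\tfrac\beta2-\tfrac\beta4\ \ge\ p(\mathcal O,D)-\beta .$$
This completes the proof of Theorem 3. ∎

### 4.3 Examples

Over $\{0,1\}^d$, conjunctions, disjunctions and decision lists [Kea98] and halfspaces [BFKV98] are learnable from statistical queries in polynomial time in the realizable case. Any such learner can be made private with polynomial overhead [BDMN05, KLNRS11]. Parities have a proper polynomial-time private learner [KLNRS11]. Each of these classes has $\ln|\mathcal H|=O(d^2)$.

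**Corollary 1.** *For each of these classes and every $p_0>0$, there are a sample size $k$ and an algorithm with the following properties. Both $k$ and the running time are polynomial in $d,1/p_0,1/\alpha,1/\varepsilon,\log(1/\beta)$ and $\log(1/\delta)$. The algorithm is $(\varepsilon,\delta)$-differentially private with every heuristic. If the heuristic returns an empirical risk minimizer on $D^k$ with probability at least $p_0$, then the algorithm has error at most $\mathrm{opt}_D+\alpha$ with probability at least $1-\beta$.*

*Proof.* Use Theorem 3 with $\Delta=0$, and with $\alpha/2$ and $p_0/2$ in place of $\alpha$ and $\beta$. Run it on $\lceil(2/p_0)\ln(2/\beta)\rceil$ disjoint blocks of data, with fresh coins for the heuristic in each block. Some run succeeds except with probability $\beta/2$. Select among the outputs with the generic private learner of [KLNRS11], on one more block. Each record enters only one of these private computations. ∎

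**Corollary 2.** *Suppose that $\ln|\mathcal H|$ is polynomial, and that a hypothesis consistent with a sample can be found in polynomial time whenever one exists. A polynomial-time reduction with properties 1 and 2 of Theorem 3, for $\Delta=0$, exists if and only if $\mathcal H$ has a polynomial-time private realizable learner.*

*Proof.* One direction is Theorem 3. For the other, use the consistency algorithm as the heuristic. Its success probability is $1$ on every realizable distribution. ∎

## 5 A Barrier

Once $k$ is a large enough polynomial, Theorem 3 allows slack $\Delta=\sqrt k/(2^{14}s\Lambda^{5/2})$. One might hope to use any heuristic that learns well, however loosely it optimizes. We show that this is impossible for proper learning of parities, a case in which Theorem 3 does give a proper learner.

**Theorem 4.** *Assume that one-way functions exist. There is a polynomial-time heuristic $\mathcal O$ for parities such that the following holds. For each security parameter $\lambda$, there are $d=\mathrm{poly}(\lambda)$, $\alpha=1/\mathrm{poly}(\lambda)$ and a random distribution $D$ on $\{0,1\}^d\times\{0,1\}$ with two properties.*

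1. *For every $k$, with probability at least $1-2^{-k}-e^{-d}$ over $T\sim D^k$, the parity $\mathcal O(T)$ has error exactly $\mathrm{opt}_D$ and lies in $M_{2\sqrt{kd}}(T)$.*
2. *Every $(1,\delta)$-differentially private algorithm that takes $n$ examples and runs in time $\mathrm{poly}(\lambda)$ outputs a parity of error at most $\mathrm{opt}_D+\alpha$ with probability at most $n\delta+\mathrm{negl}(\lambda)$. The probability includes the choice of $D$.*

Because $\mathcal O$ is efficient, part 2 also covers every efficient reduction that calls it.

*Proof.* One-way functions give a stateless signature scheme, with deterministic verification, that is unforgeable under chosen-message attack [Rom90, Gol04]. Draw its keys, and let $vk$ be the verification key. Write verification under $vk$ as a circuit of $r$ NAND gates, padded so that its size depends only on $\lambda$. Its input is a $\lambda$-bit message and a signature.

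Introduce a variable for each wire. For a gate with inputs $a,b$ and output $c$, write four equations modulo 2:
$$c=1,\qquad c+a=1,\qquad c+b=1,\qquad c+a+b=0.$$
If $c=\mathrm{NAND}(a,b)$, exactly one of them is violated. Otherwise exactly three are. Add an equation setting the output wire to $1$. The wire values of an accepting computation violate exactly $r$ of the $4r+1$ equations, and every other assignment violates more.

An example has one coordinate per wire, followed by some extra coordinates. The distribution $D$ is an equal mixture of two kinds of example.

- An *equation* example holds the coefficients of a uniformly random equation, with zeros in the extra coordinates. Its label is the right-hand side of that equation.
- A *hint* example has zeros in the wire coordinates. Its extra coordinates hold a flag bit $1$, the key $vk$, a uniformly random message, and a signature of that message. Its label is uniformly random.

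Every parity has error $1/2$ on hints. So a parity is optimal exactly when its coefficients on the wire coordinates describe an accepting computation. Every other parity has excess error at least $1/(8r+2)$. Take $\alpha=1/(8r+3)$.

The heuristic finds a hint, runs the circuit on it, and returns the parity whose coefficients are the wire values. A hint is present except with probability $2^{-k}$.

For the slack bound, note that the returned parity depends on $T$, so we take a union bound over pairs. Only the wire coefficients affect losses on equation examples. We may pad the examples with coordinates that are always zero, so that at most $d/2$ coordinates are ever nonzero. There are then at most $2^d$ pairs of distinct loss functions. For an optimal $h^*$ and any $h$, Hoeffding's inequality gives $\Pr[\ell_{h^*}(T)-\ell_h(T)>2\sqrt{kd}]\le e^{-2d}$. Since $2^de^{-2d}\le e^{-d}$, part 1 follows.

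For part 2, a parity of excess error at most $\alpha$ spells out a message and a valid signature for it. The $n$ examples can be generated from $vk$ and a signing oracle. By unforgeability, the algorithm produces a valid signature on a message absent from its input with only negligible probability.

Now fix a position $i$. If example $i$ is replaced by an independent one, the algorithm outputs the message of the original example with probability at most $2^{-\lambda}$. By privacy, it does so on the original input with probability at most $e2^{-\lambda}+\delta$. Summing over $i$ completes the proof. ∎

## 6 Conclusion and Open Questions

For classes that are efficiently and privately learnable in the realizable case, private agnostic learning reduces to empirical risk minimization on the same distribution, and the solver need not be trusted. Optimizing below the level of sampling noise does not improve the worst-case rate of generalization, but it is what makes this reduction possible.

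The most pressing question is quantitative. A trusted solver needs $O(k/\varepsilon)$ records, whereas our treatment of untrusted solvers uses about $k^4/\varepsilon$. Can the test be run with a number of records and calls nearly linear in $k$?

Our proof of Lemma 3 relies on the loss being $0/1$, since the swap must favor one hypothesis over all of its competitors at once. Is there a comparable reduction for real-valued losses?

Finally, Theorem 4 concerns proper learning. We do not know whether heuristics with larger slack can be used for conjunctions or halfspaces when the private learner may output any classifier.
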